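# An Honest-Majority Threshold for Reconstruction by Random Coalitions in High-Degree Regular Networks of Constant Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralised learning with secure summation, each user repeatedly learns the sum of their neighbours' private values. Colluding users may be able to solve these sums for individual values. Dekker, Erkin, and Conti proved that girth above $2k$ stops any $k$ colluders, trivial attacks aside. Among $n$ users of degree at least three, this covers only $O(\log n)$ colluders.

We keep their model of real-valued data and honest-but-curious adversaries without auxiliary knowledge, and show that constant girth withstands a linear number of randomly placed colluders. In every $d$-regular network of girth at least five, a random coalition of any fixed density below $(3-\sqrt5)/2\approx38\%$ can reconstruct only an expected fraction of users that vanishes as $d$ grows. This holds for every network size, schedule, and number of rounds. Girth nine raises the bound to $46.7\%$.

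Once the girth exceeds an absolute constant, the threshold for large $d$ is exactly one half. A random minority reconstructs almost nobody, while a random majority that sums over unchanged values reconstructs almost everybody. In Ramanujan graphs, the exceptional fractions are exponentially small in $d$.

The proofs rest on a general result about linear subspaces: an intersection of linear dimension between a fixed subspace and a random coordinate subspace is always explained by a limit of sparse matrices.

## 1 Introduction

Decentralised learning lets users train a model by communicating only with their neighbours in a peer-to-peer network. Secure summation hides the individual terms of each neighbourhood sum, but it does not hide what can be deduced from several sums together.

Dekker, Erkin, and Conti [1] proposed to prevent such deductions through the choice of topology. They showed that $k$ colluders reconstruct nothing if the girth exceeds $2k$ and no colluder has exactly one honest neighbour. The guarantee is expensive. A graph of minimum degree three has girth $O(\log n)$, and removing short cycles slows convergence considerably [1, 2]. Their experiments with randomly placed adversaries also suggest that attacks become effective when adversaries are about as numerous as their honest neighbours.

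This leaves two questions. What fraction of colluders can a well-connected topology tolerate? How much girth does that take?

We answer these questions for randomly placed coalitions in networks of large degree. Call an honest user *exposed* if some schedule of summations lets the coalition reconstruct one of their values. Let each user collude independently with fixed probability $p$. For **every** $d$-regular graph, up to an expected fraction of users that tends to zero as $d\to\infty$, we prove the following.

| Girth at least | No user is exposed if | All honest users are exposed if |
|---|---|---|
| $5$ | $p<0.3819\ldots$ | $p>0.6180\ldots$ |
| $9$ | $p<0.467$ | $p>0.533$ |
| an absolute constant $g_0$ | $p<1/2$ | $p>1/2$ |

So girth beyond $g_0$ does not move the threshold. The first row extends to irregular graphs of bounded degree ratio, with constants depending on that ratio. At girth four, there are nearly regular graphs that tolerate no positive density.

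Below the bounds in the middle column, we also address two questions raised in [1]. Almost no user has non-zero total weight in a short linear relation known to the coalition. Under a Gaussian model, the information leaked about almost every user stays bounded for all time. In expanders of logarithmic degree, we can avoid exceptions altogether while keeping convergence fast.

The difficulty is that the graph is arbitrary and its girth is fixed. Girth controls only finitely many spectral moments, whereas reconstruction depends on exact rank. We show that a rank deficiency of linear size must have a sparse cause, and that finitely many tree-like identities exclude all sparse causes at once.

Unlike the guarantee of [1], ours does not cover coalitions chosen with knowledge of the users' positions. It does cover any coalition that is fixed before users are assigned random positions (Remark 1). The degree that we require comes from a compactness argument and is not explicit. We do not compute $g_0$.

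Section 2 discusses related work, and Section 3 gives the model and tools. Section 4 states the main theorem and reduces it to a rank estimate. Section 5 develops the theory of sparse obstructions, which Section 6 applies to graphs of constant girth. Section 7 concludes.

## 2 Related Work

### 2.1 Reconstruction Attacks

Our model, and the reduction from changing to static values, come from [1]. Pasquini et al. [3] describe differencing attacks on secure aggregation in peer-to-peer learning. Yu et al. [4] give lattice attacks for hidden aggregation weights, and note that recovering all values in their core subgraph requires at least as many corrupt as honest nodes. Such counting does not protect individual users, since an underdetermined system can still determine many of its variables.

El Mrini et al. [5] reconstruct distant users by exploiting a known update rule. That knowledge is outside the model of [1], and we do not defend against it.

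### 2.2 Rank of Random Matrices

Rank and determined ("frozen") variables are well understood when a sparse matrix is itself random [6, 7]. If both degree and girth tend to infinity, counting closed walks leads to the Marchenko–Pastur law, which also points to the value $1/2$. Our contribution concerns arbitrary graphs of fixed girth. To our knowledge, tolerance of a positive density was not previously known there.

Anderson and Farrell [8] and Kunisky [9] prove asymptotic freeness for matrices with limited randomness. For a deterministic projection and a random coordinate projection, the result of [9] requires off-diagonal entries of size $n^{-1/2+o(1)}$, which girth does not provide. Au et al. [10] prove freeness over the diagonal for permutation-invariant matrices. Our Theorem 2 assumes only bounded norm of the deterministic matrices, and replaces the diagonal by the algebra of sparse matrices.

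Several steps adapt known ideas. Theorem 3 is a form of the description of atoms in amalgamated free convolutions [11]. Its short proof uses the half-tree projection familiar from Linnell's work [12]. The second step of Lemma 3 is a matrix relative of Lyons's bound on percolation by conductance [13]. Theorem 4 follows the coding-theoretic idea that large supports sharpen erasure thresholds [14].

## 3 Preliminaries

### 3.1 Assumptions and Notation

**Network model.** The network is a static simple graph $G=(V,E)$ with $n$ users, maximum degree $d$, and adjacency matrix $A$. We put $a=A/\sqrt d$. The submatrix with rows $S$ and columns $T$ is $A[S,T]$.

**Data and time model.** Users hold real values, which they update in any order. At any time, a user may learn the sum of their neighbours' current values.

**Adversarial model.** A coalition $C\subseteq V$ follows the protocol and pools its values and sums. It knows which version of each value occurs in each sum. It has no auxiliary knowledge, so it treats distinct versions as unrelated unknowns. The honest users are $H=V\setminus C$. We allow an adversary to have exactly one honest neighbour, and count the resulting trivial attacks as failures.

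### 3.2 Random Subsets

The set $S_q\subseteq V$ contains each user independently with probability $q\in(0,1)$. We use three standard facts about a real function $Y$ of $S=S_q$.

- *Russo's formula:* $\frac{d}{dq}\mathbb EY=\frac1q\,\mathbb E\sum_{v\in S}\big(Y(S)-Y(S\setminus v)\big)$.
- *McDiarmid's inequality:* if changing one user's membership changes $Y$ by at most $2$, then $\Pr(Y\ge\mathbb EY+\varepsilon n)\le e^{-\varepsilon^2n/2}$.
- *The fourth-moment Efron–Stein inequality* [15]: for an absolute constant $K$,

$$\mathbb E|Y-\mathbb EY|^4\le K\,\mathbb E\Big(\sum_{x\in V}|Y(S\triangle\{x\})-Y(S)|^2\Big)^2.\tag{1}$$

### 3.3 Limits of Random Matrices

Fix $q$, a sequence of vertex sets $V_k$ of sizes $n=n_k$, and a free ultrafilter along which all limits in $k$ are taken. Consider sequences $x=(x_k)$ of complex $2n\times2n$ matrices that depend on $S_q\subseteq V_k$ and have uniformly bounded operator norm. We view $x_k$ as an array of $2\times2$ blocks $x_k(u,v)$ indexed by users, and often omit $k$. Define

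$$\tau(x)=\lim\tfrac1n\,\mathbb E\operatorname{tr}x_k,\qquad\|x\|_2^2=\tau(x^*x),\qquad\|x\|_1=\tau(|x|).$$

Modulo sequences with $\|x\|_2=0$, these form a von Neumann algebra $\mathcal M$ with faithful normal trace $\tau$, called the tracial ultraproduct. We use the following standard facts [16].

- Every von Neumann subalgebra has a trace-preserving conditional expectation. This is the orthogonal projection for $\|\cdot\|_2$. It is positive, bimodular, and contractive for both $\|\cdot\|$ and $\|\cdot\|_1$.
- Each element of the von Neumann algebra generated by a unital $*$-algebra is a $\|\cdot\|_2$-limit of a bounded sequence from that $*$-algebra.
- Projections satisfy $\tau(e\wedge f)+\tau(e\vee f)=\tau(e)+\tau(f)$. Here $\wedge$ and $\vee$ denote the intersection and closed sum of ranges.
- The trace of the range projection of $x$, written $\operatorname{rk}x$, equals $\tau(1)$ minus the trace of its kernel projection.
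- A projection in an ultraproduct is represented by projections. If it lies below $(e_k)$, where the $e_k$ are projections, its representatives can be chosen below $e_k$.

The deterministic sequences form a subalgebra $\mathcal A$, whose conditional expectation is $\mathbb E$. The deterministic block-diagonal sequences form a subalgebra $\mathcal C\subseteq\mathcal A$. Both are themselves ultraproducts. We write $\operatorname{diag}:\mathcal A\to\mathcal C$ for the map that keeps the diagonal blocks.

## 4 Reconstruction by Random Coalitions

In Section 4.1, we define what the coalition learns. In Section 4.2, we state the main theorem. In Section 4.3, we reduce it to the nullity of a random cut.

### 4.1 Exposure and Leakage

**Definition 1 (Exposure).** An honest user $v$ is *$m$-exposed* if the row space of $A[C,H]$ contains a vector with at most $m$ non-zero entries, one of them at $v$. We say *exposed* for $1$-exposed.

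Take any linear combination of the coalition's sums, with the coalition's own values subtracted. Call the total coefficient of all versions of $v$'s value the *weight* of $v$. As in the proof of [1, Theorem 3], the vector of weights lies in the row space of $A[C,H]$, because this is true of each single sum.

Consequently, no value of an unexposed user is ever reconstructed, under any schedule. More generally, a user who is not $m$-exposed has weight zero in every known relation among at most $m$ users. Relations of weight zero, such as the difference between two versions of one value, are not covered. Conversely, all exposed users are reconstructed as soon as every adversary performs a summation with no honest update in between.

**Definition 2 (Leakage).** Let $P$ be the orthogonal projection of $\mathbb R^H$ onto $\ker A[C,H]$. The *leakage* of $v\in H$ is $\frac12\log(1/P_{vv})$.

To interpret this, suppose that each version of $v$'s value is a baseline $x_v$ plus an offset. Let the baselines be independent standard Gaussians, and let the offsets and schedule be arbitrary but independent of $x$. The coalition's entire view is a function of $A[C,H]x_H$ and of variables independent of $x_H$. The conditional variance of $x_v$ given $A[C,H]x_H$ is $P_{vv}$. So the leakage bounds the mutual information between $x_v$ and the view, for all time.

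*An example of girth four.* Remove a matching of size $\lfloor d/2\rfloor$ from $K_{d,d}$. Let $uv$ be a removed edge, and let $u'$ be an unmatched user on the same side as $u$. The sums of $u'$ and $u$ differ by exactly the value of $v$. Hence, for every fixed $p\in(0,1)$, the coalition $S_p$ exposes an expected fraction of at least $p(1-p)/2-o(1)$ of all users.

### 4.2 The Main Theorem

**Theorem 1.** There is an absolute constant $g_0$ with the following property. Let the class of graphs $\mathcal G$ and the number $q$ be one of these:

1. the graphs of girth at least $5$ and minimum degree at least $hd$, for a fixed $h\in(0,1]$, with $q\in(0,1)$ solving $q=h(1-q)^2$;
2. the regular graphs of girth at least $9$, with $q=0.467$;
3. the regular graphs of girth at least $g_0$, with $q=1/2$.

For all $p\in(0,q)$, $\varepsilon>0$, and $m\ge1$, there are $d_0$ and $\beta$ such that every $G\in\mathcal G$ with $d\ge d_0$ satisfies:

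- **(a)** For $C=S_p$, the expected number of $m$-exposed users is at most $\varepsilon n$.
- **(b)** For $C=S_p$, the expected number of honest users with leakage above $\beta$ is at most $\varepsilon n$.
- **(c)** For $C=S_{1-p}$, the expected number of unexposed honest users is at most $\varepsilon n$.

For $h=1$, the first case gives $q=(3-\sqrt5)/2$. The proof is completed in Sections 6.1 and 6.2.

### 4.3 Reconstruction from Cut Nullity

For $S\subseteq V$, let

$$\mathcal K(S)=\{z\in\mathbb R^V:\ z\text{ and }Az\text{ vanish outside }S\},\qquad\nu(S)=\dim\mathcal K(S).$$

Thus $\nu(S)$ is the nullity of $A[V\setminus S,S]$. It is increasing in $S$, and changes by at most $2$ when one user is added.

We also need a robust version. Let $L=\{(z,az):z\in\mathbb R^V\}$, in which each user owns two coordinates. Let $\nu_\eta(S)\ge\nu(S)$ be the largest dimension of a subspace of $L$ on which $\|w|_{V\setminus S}\|\le\eta\|w\|$.

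**Definition 3 (Tolerance).** A class $\mathcal G$ is *$q$-tolerant* if for every $\varepsilon>0$ there are $\eta\in(0,1]$ and $d_0$ such that $\mathbb E\nu_\eta(S_q)\le\varepsilon n$ for all $G\in\mathcal G$ with $d\ge d_0$.

**Lemma 1.** Let $p<q$ and $\eta\in(0,1]$, and put $\beta=\frac12\log(8/\eta^2)$. In any graph, the expectations in (a), (b), and (c) are at most, respectively,

$$\frac{m\,\mathbb E\nu(S_q)}{(q-p)^m},\qquad\frac{2\,\mathbb E\nu_\eta(S_q)}{q-p},\qquad\frac{\mathbb E\nu(S_q)}{q-p}.$$

*Proof.* For (a) and (b), obtain $S=S_q$ from $C=S_p$ by adding each honest user independently with probability $(q-p)/(1-p)\ge q-p$.

(a) Suppose that $M$ users are $m$-exposed. Greedily choose at least $M/m$ vectors $y_i$ supported on $C$ such that $(Ay_i)|_H$ has at most $m$ non-zero entries, one of them in a position where all earlier ones vanish. The $y_i$ are linearly independent. Each lies in $\mathcal K(S)$ with probability at least $(q-p)^m$.

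(b) Let $F$ consist of the users $v\in S\cap H$ with $P_{vv}\le\eta^2/8$. It suffices to show that $\nu_\eta(S)\ge|F|/2$. The trace of $P[F,F]$ is at most $\eta^2|F|/8$. Hence $\|Px\|\le\eta\|x\|/2$ on a subspace of $\mathbb R^F$ of dimension at least $|F|/2$.

For $x$ in that subspace, write $x-Px=(Ay)|_H$, with $y$ supported on $C$ and linear in $x$. Then $w=(y,ay)\in L$ satisfies

$$\|w|_{V\setminus S}\|\le\frac{\|Px\|}{\sqrt d}\le\frac{\eta\|x\|}{2\sqrt d},\qquad\|w\|\ge\frac{\|x-Px\|}{\sqrt d}\ge\frac{\|x\|}{2\sqrt d}.$$

So $x\mapsto w$ is injective, and its image is a subspace of the required kind.

(c) Let $T(S)$ be the set of users $v$ for which some $z\in\mathcal K(S)$ has $(z_v,(Az)_v)\ne0$. This set increases with $S$, and removing any of its members from $S$ lowers $\nu(S)$. Integrating Russo's formula gives $\mathbb E\nu(S_q)\ge(q-p)\,\mathbb E|T(S_p)|$. If an honest user $v$ is unexposed, some $z\in\ker A[C,H]=\mathcal K(H)$ has $z_v\ne0$, so $v\in T(H)$. Finally, $H$ is distributed as $S_p$. ∎

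*Remark 1 (Fixed coalitions).* Suppose that any coalition of at most $pn$ users is fixed, and users are then assigned uniformly random positions in $G$. Apply the proof of (a) with $m=1$ and a uniformly random superset $S$ of size $\lfloor qn\rfloor$. Since $\Pr(|S_q|\ge\lfloor qn\rfloor)\ge1/2$, monotonicity gives $\mathbb E\nu(S)\le2\,\mathbb E\nu(S_q)$. For $n\ge3/(q-p)$, the expected number of exposed users is therefore at most $3\,\mathbb E\nu(S_q)/(q-p)$.

By Lemma 1, Theorem 1 follows once each class is shown to be $q$-tolerant. We check this in $\mathcal M$. Let $s\in\mathcal M$ be the projection onto the coordinates owned by $S_q$.

**Lemma 2.** Fix $\alpha>0$. For a sequence of graphs, let $e\in\mathcal A$ be given by the projections onto $\{(z,\alpha az)\}$. If $e\wedge s=0$ for every sequence in $\mathcal G$ with $d\to\infty$, then $\mathcal G$ is $q$-tolerant.

*Proof.* Otherwise there are $\varepsilon>0$ and graphs $G_k\in\mathcal G$ with $d\ge k$ and $\mathbb E\nu_{1/k}(S_q)>\varepsilon n$. Take the subspaces that attain $\nu_{1/k}$, multiply their second coordinates by $\alpha$, and let $f_k$ project onto the results. Then $f_k\le e_k$ and $\|(1-s_k)f_k\|\le\max(\alpha,1/\alpha)/k$. Hence $f\le e\wedge s$, while $\tau(f)\ge\varepsilon$. ∎

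## 5 Local Obstructions

This section does not involve the network. In Section 5.1, we show that deterministic matrices interact with $s$ only through their sparse parts. In Section 5.2, we deduce a formula for $\tau(e\wedge s)$. In Section 5.3, we give a certificate for $e\wedge s=0$.

### 5.1 Freeness over Sparse Matrices

**Definition 4 (Local sequence).** A bounded sequence $b$ is *local* if there are deterministic graphs $\Gamma_k$ on $V_k$ of uniformly bounded degree such that the block $b(u,v)$ vanishes unless $v\in B_1(u)$, and depends only on $S_q\cap B_1(u)$. Here $B_r(u)$ is the ball of radius $r$ in $\Gamma_k$.

The graphs $\Gamma_k$ may depend on $b$ and need not be related to the network. By taking unions and powers of these graphs, we see that local sequences form a $*$-algebra.

Let $\mathcal B$ be the von Neumann algebra generated by the local sequences, and let $\mathcal D$ be the one generated by the deterministic local sequences. Then $s\in\mathcal B$ and $\mathcal C\subseteq\mathcal D\subseteq\mathcal A\cap\mathcal B$. Let $\mathcal E$ be the conditional expectation onto $\mathcal D$. For local $b$, we have $\mathcal Eb=\mathbb Eb$.

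A *reduced word* is a non-empty product whose factors come alternately from $\mathcal A$ and $\mathcal B$ and are each annihilated by $\mathcal E$.

**Theorem 2.** Every reduced word $w$ has $\mathcal Ew=0$. That is, $\mathcal A$ and $\mathcal B$ are free with amalgamation over $\mathcal D$.

*Proof.* Write $|\cdot|$ for the Frobenius norm of a block. Call $x\in\mathcal M$ *flat* if $\mathbb E\sum_{u,v}|x(u,v)|^4=o(n)$. This does not depend on the representative. By Hölder's inequality, $\tau(xb)=0$ whenever $x$ is flat and $b$ is local. Constants in this proof may depend on the factors, but not on $k$.

1. *If $x\in\mathcal A$ and $\mathcal Ex=0$, then $x$ is flat.* Let $x^\delta$ keep only the blocks of $x$ of norm above $\delta$. There are $O(\delta^{-2})$ of these in each row and column, so $x^\delta\in\mathcal D$. Hence $\|x^\delta\|_2^2=\tau(x(x^\delta)^*)=0$, and $\sum|x(u,v)|^4\le O(\delta^2n)+o(n)$. Now let $\delta\to0$.

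2. *Setting up an induction.* We claim that $W=a_1b_1a_2\cdots b_{m-1}a_m$ is flat whenever the $a_i\in\mathcal A$ are flat and the $b_i$ are local with $\mathbb Eb_i=0$ for each $k$. The case $m=1$ is trivial, so let $m\ge2$ and use one graph $\Gamma_k$ for all $b_i$.

   Call $a_ib_i\cdots a_j$ a *segment*. Let $F(u,v)$ be the sum of $|W'(u,v)|^2$ over all proper segments $W'$, evaluated at $S=S_q$. The row and column sums of $F$ are bounded. By induction, $\mathbb E\|F\|_{\mathrm F}^2=o(n)$. We extend $F$ to sets of users by summation.

   Suppose that $S'$ differs from $S$ only within $B_1(x)$. Then each $b_i(S')-b_i(S)$ is supported on $B_3(x)\times B_3(x)$. Expand $W(S')-W(S)$ multilinearly in these differences. Each term consists of two proper segments, evaluated at $S$, around a bounded matrix with that support. Therefore
   $$|W(S')(u,v)-W(S)(u,v)|^2\le O(1)\,F(u,B_3(x))\,F(B_3(x),v).\tag{2}$$
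   The same bound holds for each segment in place of $W$.

3. *The fluctuation is flat.* Let $M(y,y')$ count the users $x$ with $y,y'\in B_3(x)$. By (1) and (2),
   $$\mathbb E\sum_{u,v}|(W-\mathbb EW)(u,v)|^4\le O(1)\,\mathbb E\|FMF\|_{\mathrm F}^2\le O(1)\,\mathbb E\|F\|_{\mathrm F}^2=o(n).$$
   The second inequality holds because $F$ and $M$ have bounded row and column sums, and hence bounded operator norm.

4. *The mean vanishes.* Write $W=a_1b_1W'$. Given $u$, obtain $S'$ from $S$ by resampling $B_1(u)$. Each block $b_1(u,u')$ has mean zero and is independent of $S'$, so
   $$\mathbb E[b_1W'](u,v)=\sum_{u'\in B_1(u)}\mathbb E\big[b_1(u,u')\,(W'(S)-W'(S'))(u',v)\big].$$
   By (2) and Jensen's inequality, block row $u$ has squared norm at most $O(1)\,\mathbb EF(B_1(u),B_3(u))$. The sum over $u$ involves $O(n)$ entries of $F$, each boundedly often, so it is $o(n)$ by Cauchy–Schwarz. Thus $\mathbb EW=0$ in $\mathcal M$, which completes the induction.

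5. *Conclusion.* We need $\tau(wy)=0$ for all $y\in\mathcal D$. Since $y$ can be absorbed into the last factor of $w$, it suffices to show that $\tau(w)=0$. This is clear for a single factor. Otherwise, by bounded approximation and centring, we may assume that the factors from $\mathcal B$ are local with mean zero. By cyclicity, $\tau(w)=\tau(Wb)$ with $W$ as in step 2 and $b$ local. This is zero. ∎

### 5.2 The Intersection Formula

For any projection $\pi$, counting dimensions inside $\pi$ gives $\tau(e\wedge s)\ge\tau(e\wedge\pi)+\tau(s\wedge\pi)-\tau(\pi)$. We show that some $\pi\in\mathcal D$ accounts for the whole intersection.

**Theorem 3.** For every projection $e\in\mathcal A$, there is a projection $\pi\in\mathcal D$ with

$$\tau(e\wedge s)=\tau(e\wedge\pi)+\tau(s\wedge\pi)-\tau(\pi).\tag{3}$$

*Proof.* Let $P=e\wedge s$, and let $\pi$ be the support projection of $\mathcal EP$. Then $\tau(P(1-\pi))=0$, so $P\le\pi$. Put $e'=e\wedge\pi\in\mathcal A$ and $s'=s\wedge\pi\in\mathcal B$, so that $P=e'\wedge s'$. It suffices to show that $Q=\pi-e'\vee s'$ is zero.

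In the Hilbert space $L^2(\mathcal M,\tau)$, let $\Pi_0$ project onto the closure of $\mathcal D$. Let $\Pi_1$ project onto the closed span of the reduced words whose last factor is from $\mathcal A$. These two subspaces are orthogonal by Theorem 2.

Multiply such a word on the left, and split the new first factor $x$ as $\mathcal Ex+(x-\mathcal Ex)$. This shows that $\mathcal B$ preserves the range of $\Pi_1$, and that $\mathcal A$ preserves the range of $\Pi_0+\Pi_1$. Hence left multiplication by $s'$ commutes with $\Pi_1$, and left multiplication by $e'$ commutes with $\Pi_0+\Pi_1$.

Since $e'P=s'P=P$ and $e'Q=s'Q=0$, we obtain

$$\langle\Pi_1P,Q\rangle=0\qquad\text{and}\qquad\langle(\Pi_0+\Pi_1)P,Q\rangle=0.$$

Subtracting gives $\tau(\mathcal E(P)\,Q)=0$. Both factors are positive, so $\pi Q=0$. As $Q\le\pi$, we conclude that $Q=0$. ∎

### 5.3 A Certificate with Small Entries

**Lemma 3.** Let $e=(e_k)$ be a sequence of deterministic projections, and put $\theta=(1-q)/q$. Suppose that there are deterministic matrices $R_k$, not necessarily of bounded norm, such that

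- $R_ke_k=e_k$;
- the largest entry of $R_k$ tends to zero in absolute value; and
- the two rows of $R_k$ belonging to any user are orthogonal and have squared norm at most $\theta$.

Then $e\wedge s=0$.

*Proof.* Take $\pi$ from Theorem 3. Put $e'=e\wedge\pi$ and $x=\mathcal Ee'$, so that $0\le x\le\pi$. Represent $e'$ by projections below $e_k$, so that $Re'=e'$. For $\delta>0$, let

$$r=(1-x+\delta)^{-1},\qquad\Sigma=x+x^2r.$$

1. *We have $\operatorname{diag}\Sigma\le\theta$.* Let $c\in\mathcal C$ be a projection, and let $y$ be deterministic and local. Then $\operatorname{tr}(cRy)=o(n)$, because $yc$ has $O(n)$ non-zero entries. Hence
   $$\tau(cxy)=\tau(ce'y)=-\lim\tfrac1n\operatorname{tr}\big(cR(1-e')y\big).$$
   Moreover, $\|cR(1-e')\|_{\mathrm F}^2=\|cR\|_{\mathrm F}^2-\|ce'\|_{\mathrm F}^2\le\theta\operatorname{tr}c-\operatorname{tr}(ce')$. So $\theta\tau(c)-\tau(cx)\ge0$, and Cauchy–Schwarz gives
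   $$|\tau(cxy)|^2\le\big(\theta\tau(c)-\tau(cx)\big)\,\tau\big(y^*(1-x)y\big).$$
   By density, this holds for all $y\in\mathcal D$. Taking $y=xrc$ and using $r(1-x)\le1$ gives $\tau(cx^2r)\le\theta\tau(c)-\tau(cx)$. Thus $\tau(c\Sigma)\le\theta\tau(c)$ for every projection $c\in\mathcal C$, which proves the claim.

2. *For $Y=\Sigma^{1/2}$, we have $\operatorname{rk}((1-s)Y)\ge\tau(\Sigma(1+\Sigma)^{-1})$.* Multiply a representative $Y_k$ on the left by $f(\operatorname{diag}(Y_kY_k^*))$, where $f(t)=\min(1,\sqrt{\theta/t})$. By step 1, it still represents $Y$. Its block rows now have squared operator norm at most $\theta$.

   Let $\Pi$ be the kernel projection of $(1-s)Y$, and let $\bar\Pi=\mathbb E\Pi$. The matrix $\chi=(s-q)/\sqrt{q(1-q)}$ has scalar diagonal blocks $\chi_u$, which are orthonormal random variables of mean zero. Since $\chi s=\sqrt\theta\,s$ and $Y\Pi=sY\Pi$,
   $$\sqrt\theta\,Y\bar\Pi=\mathbb E[\chi Y\Pi].$$
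   Block row $u$ of the right-hand side is block row $u$ of $Y$ times $\mathbb E[\chi_u\Pi]$. Bessel's inequality for the system consisting of $1$ and the $\chi_u$ therefore gives
   $$\|Y\bar\Pi\|_2^2\le\|\Pi\|_2^2-\|\bar\Pi\|_2^2.$$
   That is, $\tau(\bar\Pi(1+\Sigma)\bar\Pi)\le\tau(\Pi)$. By Cauchy–Schwarz,
   $$\tau(\Pi)^2=\tau(\bar\Pi)^2\le\tau\big((1+\Sigma)^{-1}\big)\,\tau(\Pi).$$
   Hence $\tau(\Pi)\le\tau((1+\Sigma)^{-1})$, which proves the claim.

3. *Conclusion.* Since $Y=\pi Y$, the rank in step 2 is at most $\operatorname{rk}((1-s)\pi)=\tau(\pi)-\tau(s\wedge\pi)$. As $\delta\to0$, the operator $\Sigma(1+\Sigma)^{-1}$ increases to $x$. Therefore $\tau(e\wedge\pi)=\tau(x)\le\tau(\pi)-\tau(s\wedge\pi)$, and (3) gives $e\wedge s=0$. ∎

## 6 Constant Girth as a Reconstruction Countermeasure

In Section 6.1, we construct certificates at girths five and nine. In Section 6.2, we reach one half. In Section 6.3, we strengthen the bounds for expanders, and in Section 6.4 we consider convergence.

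For a regular graph, let $D_j$ be $d^{-j/2}$ times the indicator matrix of pairs at distance $j$. Then $D_0=1$ and $D_1=a$. As long as the girth exceeds twice the largest index involved, the rows of $D_j$ have norm at most one, and

$$aD_1=D_2+1,\qquad aD_j=D_{j+1}+(1-1/d)D_{j-1}\quad(j\ge2).\tag{4}$$

### 6.1 Privacy at Girths Five and Nine

*Proof of Theorem 1, case 1.* Put $t=q/(1-q)$, so that $t(1+t)=h$. Take $\alpha=t^{-1/2}$ in Lemma 2. Write $d_v$ for the degree of $v$. Every vector $(z,y)$ in the range of $e_k$ satisfies

$$y_v=\frac1{\sqrt{td}}\sum_{u\sim v}z_u,\qquad z_v=\frac{\sqrt{td}}{d_v}\sum_{u\sim v}y_u-\frac1{d_v}\sum_{\operatorname{dist}(u,v)=2}z_u.$$

The second identity uses girth five. These equations define $R_k$. Its entries tend to zero, and the two rows of each user have disjoint supports. Their squared norms are at most $1/t$ and $(td+d)/d_v\le(1+t)/h=1/t$. Since $\theta=1/t$, Lemmas 3, 2, and 1 complete the proof. ∎

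*Proof of Theorem 1, case 2.* Take $\alpha=t^{-1/2}$ with $t=8/15$. Put $b=2/5$ and $b'=1-b(1-1/d)$. By (4), every $(z,y)$ in the range of $e_k$ satisfies

$$z=\sqrt t\,(D_1-bD_3)y-(b'D_2-bD_4)z,\qquad y=bD_2y+t^{-1/2}(b'D_1-bD_3)z.$$

Again the entries tend to zero, and the two rows of each user have disjoint supports. Their squared norms are at most $0.52+1.16t+o(1)$ and $0.16+0.52/t+o(1)$. For large $d$, both are below $1.14<0.533/0.467=\theta$. The same three lemmas apply. ∎

### 6.2 Privacy up to One Half

At $q=1/2$, no error depending on the girth can be tolerated. We therefore bound each error by a small multiple of a term that appears with a negative sign in (3).

Take $\alpha=\sqrt2$, and write

$$X=\begin{pmatrix}0&a\\a&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\varphi(x)=\frac{2\sqrt2\,x}{1+2x^2},\qquad\psi(x)=1-\sqrt2\,x\varphi(x).$$

A direct calculation shows that the reflection $N=2e-1$ equals $\varphi(X)+\psi(X)Z$. In this subsection, constants in $O(\cdot)$ are absolute.

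**Lemma 4.** For every sufficiently small $\gamma>0$, there is $g_0$ such that every sequence of regular graphs with girth at least $g_0$ and $d\to\infty$ satisfies

$$\|\mathcal EN\|=O(\gamma),\qquad|\tau(cN)|\le O(\gamma)\,\|[c,N]\|_2^2\quad\text{for all projections }c\in\mathcal C.$$

*Proof.* Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are $U_0=1$, $U_1=x$, and $U_{j+1}=xU_j-U_{j-1}$. From $\int(1+2x^2)^{-1}d\mu=1/2$, we get

$$\int\psi\,d\mu=0,\qquad\int U_1\varphi\,d\mu=\tfrac1{\sqrt2},\qquad\int U_2\psi\,d\mu=-\tfrac12.$$

1. *Polynomial approximation.* Choose an odd polynomial $f$ such that $\rho=\varphi-f$ satisfies $|\rho|,|\rho'|\le\gamma$ on $[-3,3]$ and $\int x\rho\,d\mu=0$. This is possible by Weierstrass's theorem, followed by a small linear correction. Put
   $$\tilde f=1-\sqrt2\,xf,\qquad\tilde\rho=\psi-\tilde f=-\sqrt2\,x\rho,\qquad\tilde N=f(X)+\tilde f(X)Z.$$
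   Then $\int f\,d\mu=\int\tilde f\,d\mu=0$. Choose an integer $r\ge2+\deg f$ so large that, on all of $\mathbb R$,
   $$|\rho|,\ |\rho'|,\ |\tilde\rho|,\ |\tilde\rho'|\ \le\ 6\gamma\max(1,|x/2|^r).\tag{5}$$
   Set $g_0=4r+1$. We use the girth in two ways.

   - **(G1)** By (4), each fixed polynomial $w$ of degree at most $2r$ satisfies $w(a)=\sum_{j\le2r}\big(\int wU_j\,d\mu+o(1)\big)D_j$. If $w$ is even or odd, only indices of that parity occur.
   - **(G2)** If $Y$ has non-zero blocks only at distance at most one, then $\|X^jY\|_{\mathrm F},\|YX^j\|_{\mathrm F}\le2^j\|Y\|_{\mathrm F}$ for $j\le r$. Indeed, each ball of radius $r+1$ induces a tree, whose adjacency matrix has norm at most $2\sqrt d$.

2. *The first bound.* By (G1), the entries of $\tilde N$ tend to zero uniformly. Likewise, the entries of $(X/2)^{2r}$ approach those of a multiple of the identity, with factor at most one. By (5),
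   $$\pm(N-\tilde N)\le12\gamma\big(1+(X/2)^{2r}\big).$$
   For deterministic local $y$, the matrix $yy^*$ has $O(n)$ non-zero entries. Hence $|\tau(y^*Ny)|\le24\gamma\,\tau(y^*y)$. Such $y$ are dense in $L^2(\mathcal D)$, so $\|\mathcal EN\|\le24\gamma$.

3. *Commutators of the remainders.* In the remaining steps we work at a fixed large $k$, with $\tau$ and $\|\cdot\|_2$ denoting the normalised trace and Frobenius norm. Put $u=\|[c,X]\|_2+\|[c,Z]\|_2$, and let $\sigma\in\{\rho,\tilde\rho\}$.

   In an eigenbasis of $X$, each entry of $[c,\sigma(X)]$ is the corresponding entry of $[c,X]$ times a divided difference of $\sigma$. By (5) and (G2),
   $$\|[c,\sigma(X)]\|_2^2\le36\gamma^2\Big(\|[c,X]\|_2^2+4^{-r}\|X^r[c,X]\|_2^2+4^{-r}\|[c,X]X^r\|_2^2\Big)=O(\gamma^2u^2).$$
   The same two facts give $\|\sigma(X)[c,Z]\|_2=O(\gamma u)$. Therefore
   $$\|[c,\rho(X)Z]\|_2=O(\gamma u),\qquad\|[c,N-\tilde N]\|_2=O(\gamma u).\tag{6}$$

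4. *The trace is quadratic in $u$.* Put $T=\rho(X)Z$. Since $Z$ anticommutes with both $X$ and $\rho(X)$,
   $$\tau([c,Z]T)=-2\tau(c\rho(X)),\qquad\tau([c,X]T)=2\tau(cX\rho(X)Z).$$
   Any commutator $[c,Y]$ is off-diagonal with respect to $c$, so $|\tau([c,Y]T)|\le\|[c,Y]\|_2\,\|[c,T]\|_2$. Now $N-\tilde N=\rho(X)-\sqrt2\,X\rho(X)Z$ and $\tau(c\tilde N)=o(1)$. With (6), this gives
   $$|\tau(cN)|\le O(\gamma u^2)+o(1).$$

5. *The commutator with $N$ controls $u$.* By (G1), the part of $\tilde N$ at distance one is $(1/\sqrt2+o(1))X$. Its part at distance two is $(-1/2+O(\gamma)+o(1))(X^2-1)Z$. Since $c$ is block-diagonal, commuting with $c$ keeps the distances separate. Hence both $\|[c,X]\|_2$ and $\|[c,(X^2-1)Z]\|_2$ are $O(\|[c,\tilde N]\|_2)$. Next,
   $$(X^2-1)[c,Z]=[c,(X^2-1)Z]-[c,X^2]Z.$$
   The left-hand side has norm $\sqrt{1-1/d}\,\|[c,Z]\|_2$, because $[c,Z]$ is block-diagonal. By (G2), $\|[c,X^2]\|_2\le4\|[c,X]\|_2$. Together with (6), we obtain
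   $$u\le O(\|[c,\tilde N]\|_2)\le O(\|[c,N]\|_2)+O(\gamma u).$$
   For small $\gamma$, it follows that $u=O(\|[c,N]\|_2)$. Substitute this into step 4 and take the limit. ∎

*Proof of Theorem 1, case 3.* Let $q=1/2$, and take $\pi$ from Theorem 3. Put $\delta=\tau(\pi)/2-\tau(s\wedge\pi)$.

1. *Round $\pi$ to a block-diagonal projection.* Replacing $S_{1/2}$ by its complement preserves the trace and fixes $\pi$. So the projection
   $$\pi'=\pi-(s\wedge\pi)-((1-s)\wedge\pi)$$
   has trace $2\delta$. In particular, $\delta\ge0$.

   The sign matrix $\chi=2s-1$ commutes with $\pi-\pi'$, so $\pi-\chi\pi\chi=\pi'-\chi\pi'\chi$. Also, $\mathbb E[\chi\pi\chi]=\operatorname{diag}\pi$. Writing $\pi_0=\operatorname{diag}\pi$, we get $\|\pi-\pi_0\|_1\le4\delta$. Let $c\in\mathcal C$ be the spectral projection of $\pi_0$ for $[1/2,1]$. Then
   $$\|\pi_0-c\|_1\le2\tau(\pi_0-\pi_0^2)=2\tau(\pi(\pi-\pi_0))\le8\delta.$$
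   Hence $\|\pi-c\|_2^2\le\|\pi-c\|_1\le12\delta$.

2. *Transfer Lemma 4 to $\pi$.* Since $\|N\|=1$, we have $\|[c,N]\|_2^2\le2\|[\pi,N]\|_2^2+96\delta$. Since $\pi-c\in\mathcal D$,
   $$\tau(\pi N)=\tau(cN)+\tau\big((\pi-c)\,\mathcal EN\big)\le O(\gamma)\big(\|[\pi,N]\|_2^2+\delta\big).\tag{7}$$

3. *Bound the intersection.* The positive operator $\pi e\pi$ is the identity on the range of $e\wedge\pi$. Thus
   $$\tau(e\wedge\pi)\le\tau\big((\pi e\pi)^2\big)=\tau(\pi e)-\|(1-\pi)e\pi\|_2^2=\tfrac12\tau(\pi)+\tfrac12\tau(\pi N)-\tfrac18\|[\pi,N]\|_2^2.$$
   By (3),
   $$\tau(e\wedge s)\le\tfrac12\tau(\pi N)-\tfrac18\|[\pi,N]\|_2^2-\delta.$$

By (7), the right-hand side is non-positive once $\gamma$ is a sufficiently small absolute constant. Fix such a $\gamma$, and take $g_0$ from Lemma 4. Then $e\wedge s=0$, and Lemmas 2 and 1 complete the proof. ∎

### 6.3 Privacy in Expanders

Some exceptions are unavoidable. In a $d$-regular graph, an honest user is exposed if one neighbour and all of that neighbour's other neighbours collude. So each user is exposed with probability at least $(1-p)p^d$. We show that Ramanujan graphs match this up to the constant in the exponent.

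For a connected regular graph, let $\lambda$ be the largest absolute value of an eigenvalue other than $\pm d$.

**Theorem 4.** Let $\mathcal G$, $q$, and $p<q$ be as in Theorem 1. There is $d_0$ such that, in every connected regular $G\in\mathcal G$ with $d\ge d_0$, the expected number of users exposed to $S_p$ is at most

$$\frac{4n}{q-p}\exp\Big(-\frac{(q-p)\,d^2}{64\lambda^2}\Big).$$

The same bound holds for the expected number of honest users not exposed to $S_{1-p}$.

*Proof.* Put $b=d^2/(16\lambda^2)$. Girth five implies $n>d^2$. Taking the trace of $A^2$ then gives $\lambda^2\ge d/2$ for $d\ge4$, so $b\le\sqrt n/8$.

1. *Kernels have large support.* Let $j=\nu(S)$, let $T=T(S)$ be as in Lemma 1, and let $B=A[V\setminus T,T]$. The symmetric matrix $Q=1-B^{\mathsf T}B/d$ has eigenvalue $1$ with multiplicity at least $j$.

   Write $d_T(v)$ for the number of neighbours of $v$ in $T$. The diagonal entries of $Q$ are $d_T(v)/d$. By girth five, its other entries are $0$ or $-1/d$, and at most $\sum_{v\notin T}d_T(v)^2$ of them are non-zero. Hence
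   $$j\le\|Q\|_{\mathrm F}^2\le\frac{\|A\mathbf 1_T\|^2}{d^2}\le\frac{2|T|^2}n+\frac{\lambda^2}{d^2}|T|.$$
   It follows that $|T|\ge\min(8bj,\sqrt{jn}/2)$.

2. *A potential decays.* Let $\Phi(j)=j\exp(8b\sqrt{j/n})$. For $j\ge1$,
   $$1-\frac{\Phi(j-1)}{\Phi(j)}\ge\max\Big(\frac1j,\ 1-e^{-4b/\sqrt{jn}}\Big)\ge\max\Big(\frac1j,\ \frac{2b}{\sqrt{jn}}\Big).$$
   So $|T|\,(\Phi(j)-\Phi(j-1))\ge b\,\Phi(j)$. Russo's formula gives $\frac d{dt}\mathbb E\Phi(\nu(S_t))\ge b\,\mathbb E\Phi(\nu(S_t))$.

3. *The potential starts small.* Choose $\varepsilon$ with $8\sqrt{2\varepsilon}=(q-p)/4$. For large $d$, tolerance gives $\mathbb E\nu(S_q)\le\varepsilon n$. McDiarmid's inequality then gives, again for large $d$,
   $$\mathbb E\Phi(\nu(S_q))\le ne^{b(q-p)/4}+ne^{\sqrt n-\varepsilon^2n/2}\le2ne^{b(q-p)/4}.$$

Let $q'=(p+q)/2$. Steps 2 and 3 give $\mathbb E\nu(S_{q'})\le2ne^{-b(q-p)/4}$. Apply Lemma 1 with $q'$ in place of $q$. ∎

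### 6.4 Impact on Convergence

In the averaging protocol evaluated in [1], a uniformly random user replaces their value by the mean over their closed neighbourhood. Consider a $d$-regular graph with Laplacian $\Lambda=d-A$. An update by $v$ subtracts $(\Lambda x)_v/(d+1)$ from $x_v$, and so lowers $x^{\mathsf T}\Lambda x$ by at least $(\Lambda x)_v^2/(d+1)$. Each round therefore multiplies the expectation of $x^{\mathsf T}\Lambda x$ by at most

$$1-\frac{d-\lambda}{(d+1)n}.$$

If $\lambda\le d/2$, bounded initial values reach any fixed accuracy in $O(n\log n)$ rounds with high probability. This is the order of time needed for every user to wake up once.

For distinct primes $\ell,r\equiv1\pmod4$ with $r>2\sqrt\ell$, Lubotzky, Phillips, and Sarnak [17] construct connected $(\ell+1)$-regular graphs on $\Theta(r^3)$ vertices with $\lambda\le2\sqrt\ell$ and girth at least $2\log_\ell r$. Taking $\ell$ to be a large multiple of $\log r$ in Theorem 4 gives the following.

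**Corollary 1.** For every $p<1/2$, there are arbitrarily large networks of degree $O_p(\log n)$ in which averaging reaches any fixed accuracy in $O(n\log n)$ rounds and, with probability at least $1-1/n$, the coalition $S_p$ never reconstructs any honest value.

## 7 Conclusion

We studied reconstruction from neighbourhood sums by randomly placed coalitions without auxiliary knowledge. In regular networks of large degree, girth five protects almost all users against $38\%$ of colluders, and constant girth protects almost all users against any density below one half. Above one half, almost all honest users are exposed, however large the girth. Within this model, the protection is compatible with fast convergence.

Three questions remain. The first is the least girth at which the threshold equals one half; our bounds leave open that it is five. The second is an explicit bound on the degree $d_0$, which would be needed to choose parameters for a deployed network. The third is how many users can be exposed by a linear-size coalition that is chosen with knowledge of the users' positions.
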